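\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\wZ}{\widetilde Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A spectral gap criterion for interactive environments]{Birth and Death Processes in Interactive Random Environments: A Spectral Gap Criterion}
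\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study convergence to stationarity in the product-form model of Pang, Sarantsev and Suhov for a birth-death process in an interactive random environment. Their convergence rates require a uniformly ergodic environment. We show that among Harris ergodic environments, reversible or not, the exact replacement is an $L^2$ spectral gap. If there is a gap, the joint process converges exponentially for all birth and death rates satisfying an exponential stability condition. If there is none, exponential convergence fails for some single-server queue with unit service rate and arbitrarily small state-dependent arrival rates.

Next, suppose that the rates are dominated by those of an ergodic birth-death process, and that the environment is reversible or has a gap. Then the joint process inherits every regular subexponential rate that these two processes share. Without domination it can be much slower than its components: for an infinite-server queue with a reflected Brownian arrival rate we find the exact order, which is polynomial up to a logarithmic factor. The general upper bounds concern the total variation distance averaged over a stationary starting state. For jump environments and one-dimensional diffusions they hold from every starting state.
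\end{abstract}

\maketitle

\section{Introduction}

A queue or a population often acts back on the conditions under which it evolves. Pang, Sarantsev and Suhov \cite{PSS} introduced a class of models with such feedback whose stationary distribution is explicit. The state is a pair $(n,z)\in\NN\times\cZ$. The first coordinate moves up with rate $\lambda_n(z)$ and down with rate $\mu_n(z)$. The second follows a Markov generator $\cA$ at a speed depending on both coordinates. The joint process $X=(N,Z)$ has generator
\begin{equation}\label{eq:gen}
\mathcal Lf(n,z)=\mathcal M_zf(n,z)+\frac{\beta_n}{r_n(z)}\,\cA f(n,z),\qquad
r_n(z)=\prod_{k=1}^n\frac{\lambda_{k-1}(z)}{\mu_k(z)}.
\end{equation}
Here $\mathcal M_z$ is the birth-death generator with $z$ frozen, and the $\beta_n$ are positive constants. If $\nu$ is stationary for $\cA$, then $r_n(z)\nu(dz)$ is invariant for $X$.

The main convergence results of \cite{PSS} give an exponential rate (Theorems 4.1 and 4.2) or the rate $1/t$ (Theorem 5.1). All three assume that two copies of the environment can be coupled in a time with an exponential tail, \emph{uniformly in their starting points} \cite[Assumption 4.2]{PSS}. This excludes the reflected Brownian motion (RBM) and the reflected Ornstein--Uhlenbeck process on a half-line, which drive many of the examples in that paper. In \cite[Remark 5.2]{PSS} it is suggested that $X$ should converge at the slower of the rates of its two components, and general subexponential rates are left open.

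In this article the environment is only assumed to be Harris ergodic. We prove the following.
\begin{itemize}
\item[(a)] For any fixed $(\beta_n)$, the process $X$ converges exponentially for all exponentially stable birth and death rates (Assumption \ref{as:stable}) \emph{if and only if} the environment has an $L^2$ spectral gap (Theorem \ref{thm:main}). Reversibility is not needed in either direction. The rates allowed include both scenarios of \cite[Section 4]{PSS}, with bounded birth rates as in the proofs there.
\item[(b)] Suppose that the rates are dominated by those of an ergodic birth-death process, and that the environment is reversible or has a gap. Then $X$ converges at least at the slower of the two rates. This holds for a class of regular rates containing the stretched exponential, polynomial and logarithmic ones (Theorem \ref{thm:sub}).
\item[(c)] Without domination that principle fails, already in \cite[Example 3.1]{PSS}, an M/M/$\infty$ queue whose arrival rate is an RBM. Both components have a gap. Yet from every starting state the distance to stationarity has exact order $(t\log t)^{-\gamma}$ if $\beta_n\equiv1$, and $t^{-\gamma}$ if $\sum\beta_n<\infty$, with an explicit $\gamma$ (Theorem \ref{thm:rbm}).
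\end{itemize}

The upper bounds in (a) and (b) concern the total variation distance averaged over a stationary starting state. They pass to every starting state for jump environments and one-dimensional diffusions, and under a smoothing condition in higher dimensions (Lemma \ref{lem:start}). Unlike the constants in \cite{PSS}, ours depend on the initial environment state, and we do not optimize the exponent.

\subsection{Literature review}
The closest works are \cite{PSS} and its predecessor \cite{PSBS} on the M/M/1 queue. Both obtain rates by coupling. Birth-death processes with feedback to the environment go back to Cornez \cite{Cornez}. Otten, Krenzler, Daduna and Kruse \cite{OKDK} give Lyapunov criteria for exponential ergodicity in a different class of interactive queues. Subgeometric rates for regime-switching diffusions are studied in \cite{LS}.

For reversible chains, geometric ergodicity is equivalent to an $L^2$ gap \cite{RR}. In general the gap is strictly stronger, as Kontoyiannis and Meyn \cite{KM} deduced from examples of Bradley \cite{Bradley} and H\"aggstr\"om \cite{Hagg}. Theorem \ref{thm:main} shows that the stronger property is the one that matters for \eqref{eq:gen}.

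Our upper bounds use the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}, in the discrete-time form of Andrieu, Lee, Power and Wang \cite{ALPW}. Collecting dissipation over a time interval is the idea behind flow Poincar\'e inequalities \cite{EGHLM}. Our regularity condition on rates is that of Coulhon \cite{Coulhon}. We also use Nummelin splitting \cite{Nummelin}, a level-set argument of Cheeger type \cite{LawlerSokal}, a concentration inequality of Dedecker and Gou\"ezel \cite{DG}, and Hairer's method for lower bounds \cite{Hairer}. The new steps are an energy estimate at level $n=0$, the construction of slow queues in an arbitrary environment without a gap, and the matching estimates in (c).

\subsection{Organization of the article}
\textsc{Section} \ref{sec:model} constructs the process and states three lemmas. \textsc{Section} \ref{sec:exp} treats exponential convergence, and \textsc{Section} \ref{sec:sub} slower rates. \textsc{Appendix} A proves the first two lemmas of Section \ref{sec:model}, and \textsc{Appendix} B proves the third.

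\subsection{Notation}
We write $\NN=\{0,1,\ldots\}$ and $\|m-m'\|_{\TV}=\sup_B|m(B)-m'(B)|$. The integral of $g$ against $m$ is $m(g)$. The norm and inner product of $L^2(m)$ are $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$. For a function $f$ on $\NN\times\cZ$ we put $f_n=f(n,\cdot)$. All sets and functions are Borel. The positive constants $C$ and $c$ may change from line to line.

\section{The Joint Markov Process}\label{sec:model}

\subsection{Model construction}
Let $\cZ$ be a Polish space. The \emph{environment} $\wZ$ is a conservative Borel right Markov process on $\cZ$ with c\`adl\`ag paths, transition kernels $Q^s$ and stationary distribution $\nu$. Its generator in $L^2(\nu)$ is $\cA$. This covers Markov chains on countable sets and reflected jump diffusions.

\begin{assumption}\label{as:env}
The environment is Harris ergodic: $\|Q^s(z,\cdot)-\nu\|_{\TV}\to0$ as $s\to\infty$, for every $z$.
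\end{assumption}

An irreducible chain has a small set of positive measure \cite[Theorem 5.2.2]{MT}. So there are $s_0,\epsilon_0>0$, a probability measure $m$ and a set $G$ with $\nu(G)>0$ such that
\begin{equation}\label{eq:small}
Q^{s_0}(z,\cdot)\ge\epsilon_0m,\qquad z\in G.
\end{equation}
We can make $\nu(G)$ arbitrarily close to $1$, at the price of changing $s_0$ and $\epsilon_0$. Indeed, replace $G$ by $\{z:Q^s(z,G)\ge\nu(G)/2\}$ with $s$ large.

Let $\lambda_n(z)$, $\mu_{n+1}(z)$ and $\beta_n$ be positive and finite for $n\in\NN$. With $r_n$ as in \eqref{eq:gen} and $r_0=1$, set
\[
c_n=r_n\lambda_n=r_{n+1}\mu_{n+1},\qquad R=\sum_{n\ge0}r_n,\qquad \Xi=\nu(R),\qquad
\pi(\{n\},dz)=\Xi^{-1}r_n(z)\nu(dz).
\]
We build $X$ on the clock of the environment. Given the path of $\wZ$, let $Y$ be the time-inhomogeneous chain on $\NN$ with rates
\begin{equation}\label{eq:Y}
n\to n+1:\ \ c_n(\wZ(s))/\beta_n,\qquad n\to n-1:\ \ c_{n-1}(\wZ(s))/\beta_n\quad(n\ge1).
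\end{equation}
Define
\[
T(s)=\int_0^s\frac{r_{Y(u)}(\wZ(u))}{\beta_{Y(u)}}\,du,\qquad A=T^{-1},\qquad
X(t)=\big(Y(A(t)),\wZ(A(t))\big).
\]
The time change divides all rates at $(n,z)$ by $r_n(z)/\beta_n$, which gives \eqref{eq:gen}. If the jumps of $N$ accumulate, $X$ is sent to a cemetery state. We write $P^t$ for the transition kernel of $X$.

\begin{assumption}\label{as:rates}
We have $\Xi<\infty$, and each $r_n$ and $c_n$ is bounded on compact sets. When $X(0)\sim\pi$, the component $N$ almost surely makes finitely many jumps in bounded time intervals.
\end{assumption}

The last condition holds if $\sum_n\nu(c_n)<\infty$, in particular if the birth rates are bounded; see Appendix A. Assumptions \ref{as:env} and \ref{as:rates} are in force throughout.

\subsection{The stationary distribution and an energy estimate}
Put
\[
\cV(f)=\sum_{n\ge0}\int c_n\,(f_{n+1}-f_n)^2\,d\nu .
\]
The first assertion below is the product formula of \cite[Theorems 2.1 and 3.1]{PSS} in the present setting. The second says that $X$ dissipates at least a fixed fraction of what the environment alone would dissipate at level $0$.

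\begin{lemma}\label{lem:energy}
The measure $\pi$ is stationary for $X$. Suppose that $\sup_z\lambda_0(z)<\infty$. Fix $s_1>0$ and $t_1\ge1+s_1/\beta_0$, and put $D(g)=\|g\|_\nu^2-\|Q^{s_1}g\|_\nu^2$. Then there is $C$ such that for all bounded $f$,
\[
\int_0^1\Big[\cV(P^tf)+D\big((P^tf)_0\big)\Big]dt\le C\big(\|f\|_\pi^2-\|P^{t_1}f\|_\pi^2\big).
\]
\end{lemma}

\subsection{Rates of convergence}
Define
\[
d(t,x)=\|P^t(x,\cdot)-\pi\|_{\TV},\qquad \ov d(t)=\int d(t,x)\,\pi(dx).
\]
Both are nonincreasing in $t$. The next lemma turns a bound on $\ov d$ into a bound from a given state.

\begin{lemma}\label{lem:start}
Let $x=(n,z)$. In each of the following cases there are $C$ and $t_0$, depending on $x$, such that $d(t,x)\le C\,\ov d(t-t_0)$ for $t\ge t_0$.
\begin{itemize}
\item[(a)] The environment started from $\nu$ visits $z$ with positive probability. In this case we also have $\int_0^tP^v(x,\cdot)\,dv\le C(1+t)\pi$ for all $t$.
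\item[(b)] Each $r_k$ and $c_k$ is bounded. Moreover, there are $p\in\NN$, $K,s_2>0$ and a set $U$, on which each $r_k$ is bounded away from zero, such that
\begin{equation}\label{eq:smooth}
Q^s(z,\cdot)\le Ks^{-p}\int_U\nu(dy)\,Q^{s_2}(y,\cdot),\qquad 0<s\le1.
\end{equation}
\end{itemize}
\end{lemma}

\begin{remark}
Case (a) covers every state of an irreducible jump environment and of a regular one-dimensional diffusion. In dimension $k$, suppose that the transition density satisfies $q_s(z,y)\le Cs^{-k/2}e^{-|y-z|^2/(Cs)}$ for $s\le1$, and $q_s(z,y)\ge c(s)e^{-C|y-z|^2/s}$ for all $s$. Then \eqref{eq:smooth} holds for every $z$, with $s_2=2C^2$ and any compact $U$ of positive measure. \hfill$\Box$
\end{remark}

A \emph{rate function} is a function $\psi=e^{-\Lambda}$, where $\Lambda\in C^1[0,\infty)$ is concave and
\[
\Lambda(0)=0,\qquad\Lambda(\infty)=\infty,\qquad \Lambda'(2t)\ge\kappa\Lambda'(t)\quad\text{for some }\kappa>0\text{ and all }t.
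\]
Examples, with $\gamma>0$ and $0<p<1$, are
\[
e^{-t},\qquad e^{1-(1+t)^p},\qquad(1+t)^{-\gamma},\qquad e^{\gamma-\gamma\log^p(e+t)},\qquad\log^{-\gamma}(e+t).
\]
If $\psi$ is a rate function, so is $\psi(c\,\cdot)$. A Markov process \emph{has rate $\psi$} if its averaged distance to stationarity, defined as $\ov d$ above, is at most $C\psi(ct)$ for some $C,c>0$.

We say that a Markov kernel $\Pi$ with stationary distribution $\varpi$ satisfies \eqref{eq:W} if there is $K$ such that
\begin{equation}\label{eq:W}
\Var_\varpi f\le K\Big[\theta^{-1}\big(\|f\|_\varpi^2-\|\Pi f\|_\varpi^2\big)+e^{\theta t}\psi(t)\Big]\tag{W$_\psi$}
\end{equation}
for all $0\le f\le1$, $0<\theta\le1$ and $t\ge0$. This is a weak Poincar\'e inequality for $\Pi^*\Pi$.

\begin{lemma}\label{lem:abstract}
Let $\psi$ be a rate function and let $\Pi$ satisfy \eqref{eq:W}. Suppose that $\Pi(x,\cdot)\ge\epsilon m$ for $x\in S$, where $\epsilon>0$, $\varpi(S)>0$ and $m$ is a probability measure. Then the chain $(X_i)$ with kernel $\Pi$ satisfies
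\[
\int\|\Pi^k(x,\cdot)-\varpi\|_{\TV}\,\varpi(dx)+\PP_\varpi(X_i\notin S\text{ for }0\le i<k)\le C\psi(ck),\qquad k\in\NN.
\]
\end{lemma}

\section{Exponential Convergence to Stationarity}\label{sec:exp}

\subsection{Main result}
The environment \emph{has a spectral gap} if for some $s>0$,
\[
\sup\big\{\|Q^sg\|_\nu:\ \nu(g)=0,\ \|g\|_\nu\le1\big\}<1.
\]

\begin{remark}
The uniform coupling assumption of \cite{PSS} implies a gap. It makes the norm of $g\mapsto Q^sg-\nu(g)$ on $L^\infty(\nu)$ tend to $0$. The norm on $L^1(\nu)$ is at most $2$, so by interpolation the norm on $L^2(\nu)$ tends to $0$. \hfill$\Box$
\end{remark}

Let $\PP_n^z$ be the law of the frozen chain with generator $\mathcal M_z$, started from $n$. Let $\tau_0$ be its hitting time of $0$, and put
\[
\Phi(t)=\int\PP_n^z(\tau_0>t)\,\pi(dn,dz).
\]

\begin{assumption}\label{as:stable}
We have $\Phi(t)\le Ce^{-ct}$ for some $C,c>0$, and
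\begin{equation}\label{eq:bdd}
\sup_z\lambda_0(z)<\infty,\qquad\sup_zR(z)<\infty.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:scen}
In the first scenario of \cite{PSS}, $\lambda_n+\mu_n\ge\ov q>0$ and $\lambda_n/(\lambda_n+\mu_n)\le\ov p<1/2$. Comparison with a random walk gives $\EE_n^ze^{u\tau_0}\le G(u)^n$ for small $u>0$, with the function $G(u)$ defined there. Assumption 4.3 of \cite{PSS} gives $\sum_nG(u)^n\nu(r_n)<\infty$, so $\Phi(t)\le Ce^{-ut}$. Since $R=1+\lambda_0\EE_1^z\tau_0$, \eqref{eq:bdd} holds when the birth rates are bounded.

Next, call the rates \emph{dominated} by $\ov N$ if $\lambda_n(z)\le\ov\lambda_n$ and $\mu_n(z)\ge\ov\mu_n$, where $\ov\lambda_n,\ov\mu_n$ are the rates of a nonexplosive, positive recurrent birth-death process $\ov N$. Bars will mark the objects attached to $\ov N$. Then $r_n\le\ov r_n$, and each frozen chain can be coupled to stay below $\ov N$. So \eqref{eq:bdd} holds, and
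\begin{equation}\label{eq:dom}
\Phi(t)\le\ov R\;\PP_{\ov\pi}(\ov\tau_0>t).
\end{equation}
The right side decays exponentially for a stable M/M/$K$ queue and for an M/M/$\infty$ queue. The latter is the second scenario of \cite{PSS}. \hfill$\Box$
\end{remark}

\begin{theorem}\label{thm:main}
Let the environment satisfy Assumption \ref{as:env}. Fix any positive sequence $(\beta_n)$ and any $\rho\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(i)] The environment has a spectral gap.
\item[(ii)] For all rates satisfying Assumptions \ref{as:rates} and \ref{as:stable}, there are $C,c>0$ with $\ov d(t)\le Ce^{-ct}$.
\item[(iii)] For all rates with $\mu_n\equiv1$ and $0<\lambda_n(z)\le\rho$, there is $c>0$ such that $\sup_te^{ct}d(t,x)<\infty$ for $\pi$-almost every $x$.
\end{itemize}
Under \textup{(i)} and the assumptions in \textup{(ii)}, $d(t,x)\le C(x)e^{-ct}$ for every $x$ covered by Lemma \ref{lem:start}.
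\end{theorem}

The rates in (iii) are dominated by a stable M/M/1 queue. If $\ov d(t)\le Ce^{-ct}$, then $\sum_ke^{ck/2}d(k,x)$ is $\pi$-integrable. Hence (ii) implies (iii). The last assertion follows from (ii) and Lemma \ref{lem:start}. The two remaining implications are proved next.

\subsection{Sufficiency of the gap}
If there is a gap, then some $Q^{s_1}$ satisfies \eqref{eq:W} for every $\psi$. So (i) implies (ii) by the following proposition with $\psi(t)=e^{-ct}$.

\begin{proposition}\label{prop:transfer}
Let $\psi$ be a rate function. Suppose that \eqref{eq:bdd} holds, that $\Phi\le C\psi$, and that $Q^{s_1}$ satisfies \eqref{eq:W} for some $s_1>0$. Then $X$ has rate $\psi$.
\end{proposition}

\begin{proof}
Take $t_1=1+(s_0+s_1)/\beta_0$, with $s_0$ from \eqref{eq:small}. We check the hypotheses of Lemma \ref{lem:abstract} for $P^{t_1}$.

\medskip
{\it Step 1.} We compare a function $0\le g\le1$ with its values at level $0$. Fix $z$ and $k\ge1$. Consider the frozen chain with births from $k$ suppressed, killed at $0$. Its generator $-H$ is symmetric on $\{1,\ldots,k\}$ with respect to the weights $r_n(z)$. Put $h_n=g(n,z)-g(0,z)$. Then
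\[
\langle h,Hh\rangle=\sum_{n<k}c_n(z)(h_{n+1}-h_n)^2,\qquad
\langle h,e^{-tH}h\rangle\le\langle1,e^{-tH}1\rangle\le\sum_nr_n(z)\PP_n^z(\tau_0>t).
\]
Here we used $|h|\le1$ and the fact that suppressing births makes $\tau_0$ stochastically smaller. Apply the inequality $1\le y/\theta+e^{\theta t}e^{-ty}$, valid for $y\ge0$, to the eigenvalues of $H$. Let $k\to\infty$ and integrate over $z$. As $\Xi\ge1$, we get
\[
\|g-g_0\|_\pi^2\le\theta^{-1}\cV(g)+e^{\theta t}\Phi(t).
\]

{\it Step 2.} Combining this with \eqref{eq:bdd} and \eqref{eq:W} for $Q^{s_1}$,
\[
\Var_\pi g\le2\|g-g_0\|_\pi^2+2(\sup R)\Var_\nu g_0
\le C\Big[\theta^{-1}\big(\cV(g)+D(g_0)\big)+e^{\theta t}\psi(t)\Big].
\]
Let $0\le f\le1$. For $0\le v\le1$ we have $\Var_\pi f\le\|f\|_\pi^2-\|P^{t_1}f\|_\pi^2+\Var_\pi P^vf$. Take $g=P^vf$, integrate over $v$ and use Lemma \ref{lem:energy}. This gives \eqref{eq:W} for $P^{t_1}$.

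\medskip
{\it Step 3.} Given the environment path, $Y$ started at $0$ stays there up to time $s_0$ with probability at least $\exp(-s_0\sup\lambda_0/\beta_0)$. By \eqref{eq:small}, $P^{s_0/\beta_0}(x,\cdot)\ge c\,\delta_0\otimes m$ for $x\in\{0\}\times G$. Composing with $P^{t_1-s_0/\beta_0}$ gives the minorization for $P^{t_1}$. Lemma \ref{lem:abstract} and the monotonicity of $\ov d$ finish the proof.
\end{proof}

\subsection{Necessity of the gap}
We first show that an environment without a gap has rare sets in which it stays for long periods. Throughout this subsection $\wZ$ is stationary.

\begin{lemma}\label{lem:sets}
Suppose that there is no spectral gap. For all $L\ge1$ and $\delta>0$ there is a set $B$ with $0<\nu(B)\le\delta$ such that $\xi=\int_0^L\one_B(\wZ(s))\,ds$ satisfies $\EE[\xi(L-\xi)]\le\nu(B)$.
\end{lemma}

\begin{proof}
Let $\eta=\min(\delta,1/(40L^2))$, and take \eqref{eq:small} with $\nu(G^c)\le\eta$. Put $S=L/\eta$ and $\epsilon=\min(\epsilon_0\eta,\eta^2)$. Since there is no gap, there is a bounded $g$ with $\nu(g)=0$, $\|g\|_\nu=1$ and $\|Q^{s_0+S+L}g\|_\nu^2\ge1-\epsilon$. Write $g_s=Q^sg$. For $s+v\le s_0+S+L$,
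\begin{equation}\label{eq:mart}
\EE\big[g_s(\wZ(v))-g_{s+v}(\wZ(0))\big]^2=\|g_s\|_\nu^2-\|g_{s+v}\|_\nu^2\le\epsilon.
\end{equation}

Let $0\le s\le S$ and $k=m(g_s)$. By \eqref{eq:mart} with $v=s_0$, \eqref{eq:small} and Jensen's inequality, $\int_G(g_{s+s_0}-k)^2d\nu\le\eta$. As $g_{s+s_0}$ has mean zero,
\[
|k|\,\nu(G)\le\Big|\int_{G^c}g_{s+s_0}\,d\nu\Big|+\sqrt\eta\le2\sqrt\eta.
\]
Hence $\int_Gg_{s+s_0}^2d\nu\le2\eta+2k^2\nu(G)\le18\eta$. Define
\[
h=\frac1S\int_{s_0}^{s_0+S}g_s^2\,ds,\qquad H=h\one_{G^c}.
\]
Then $\nu(h-H)\le18\eta$ and $\nu(H)\ge1-19\eta>1/2$.

Let $0\le v\le L$. By \eqref{eq:mart} and Cauchy--Schwarz, $\EE|g_s(\wZ(v))^2-g_{s+v}(\wZ(0))^2|\le2\eta$ for $s\le s_0+S$. Shifting the interval of integration by $v$ changes $h$ by at most $2L/S=2\eta$ in $L^1(\nu)$. Therefore
\[
\EE\big|H(\wZ(v))-H(\wZ(0))\big|\le4\eta+36\eta\le L^{-2}.
\]
For any set $B$ we have $\xi(L-\xi)=\frac12\int_0^L\!\int_0^L|\one_B(\wZ(v))-\one_B(\wZ(w))|\,dv\,dw$. Take $B=\{H>y\}$ and integrate over $y>0$. The integral of $\EE[\xi(L-\xi)]$ is at most $1/2$, while that of $\nu(B)$ is $\nu(H)>1/2$. So $\EE[\xi(L-\xi)]<\nu(B)$ for some $y>0$. This set has positive measure and lies in $G^c$.
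\end{proof}

\begin{proof}[Proof that \textup{(iii)} implies \textup{(i)}]
Suppose that there is no gap. We choose rates for which the queue can easily enter or leave level $j$ only while the environment is in a rare set $B_j$. If the queue is at level $j$ when the environment leaves $B_j$, then the factor $1/r_j$ in \eqref{eq:gen} brings the environment back quickly. Being at level $j$ once in each long stay costs little, so the process can remain trapped.

\medskip
{\it Step 1: the rates.} For $j\ge1$ set
\[
a_j=\frac2{\min_{n\le j}\beta_n},\qquad b_j=\min_{n\le j}\frac{\rho^n}{\beta_n},\qquad
p_j=\frac{\beta_j}{\beta_0+\dots+\beta_j},\qquad K_j=9a_j+2\log\frac1{p_j}.
\]
Choose $L_j\ge2$ with
\begin{equation}\label{eq:L}
b_jL_j\ge j\max(16K_j,\,32/\beta_0).
\end{equation}
Take sets $B_j$ from Lemma \ref{lem:sets} with $L=L_j$, such that $\nu_j=\nu(B_j)$ satisfies $\nu_1\le1/4$ and $\nu_{j+1}\le\nu_j/L_j$. Let $E_n=\bigcup_{j\ge n}B_j$, so that $\nu(E_n)\le2\nu_n$. Define
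\[
w_0=1,\qquad w_n=\max(\one_{E_n},\nu_{n+1})\quad(n\ge1),\qquad
\lambda_n=\rho\,\frac{w_{n+1}}{w_n},\qquad\mu_n=1.
\]
The $w_n$ are positive and nonincreasing in $n$, so $0<\lambda_n\le\rho$. Also $r_n=\rho^nw_n$ and $c_n=\rho^{n+1}w_{n+1}$. The set $\Gamma=\{0\}\times E_1^c$ has $\pi(\Gamma)>0$.

In Steps 2--4 we fix $j$ and omit it from $a,b,p,K,L,B$. Note that $w_n=1$ on $B$ for $n\le j$. The function $y=w_j\one_{B^c}+w_{j+1}$ satisfies
\begin{equation}\label{eq:y}
\nu(y)\le6\nu_{j+1}\le6\nu_j/L.
\end{equation}

{\it Step 2: blocks.} Let $I_i=[iL,(i+1)L)$ and $\xi_i=\int_{I_i}\one_B(\wZ(s))\,ds$. Call $I_i$ \emph{good} if $\xi_i\ge L-1$, and \emph{bad} otherwise. We have $\EE\xi_0=L\nu_j$ and
\begin{equation}\label{eq:bad}
\EE[\xi_0;\,I_0\text{ bad}]\le\EE[\xi_0(L-\xi_0)]\le\nu_j.
\end{equation}
So $q=\PP(I_0\text{ good})$ satisfies $(L-1)q\le L\nu_j$ and $Lq\ge(L-1)\nu_j$. Thus $\nu_j/2\le q\le2\nu_j$.

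\medskip
{\it Step 3: the cost of one block.} Condition on the path of $\wZ$, and suppose that $Y(iL)=j$. Call a jump of $Y$ \emph{ordinary} if it joins two points of $\{0,\ldots,j\}$ and occurs while $\wZ\in B$. If $I_i$ is good, let $F_i$ be the event that all jumps in $I_i$ are ordinary and $Y((i+1)L)=j$. If $I_i$ is bad, let $F_i$ be the event that $Y$ does not jump in $I_i$.

With only ordinary jumps allowed, $Y$ is a fixed chain on $\{0,\ldots,j\}$ run on the clock $\int\one_B(\wZ)\,ds$. By \eqref{eq:Y}, this chain is reversible with weights $\beta_n$. By the spectral theorem, its probability of being back at $j$ at any given time is at least its stationary mass $p$. At every level $n\le j$, the other jumps have total rate at most $a(\one_{B^c}+y)(\wZ)$. Also, the total rate of all jumps from $j$ is at most $a(\one_B+y)(\wZ)$. Hence $F_i$ has conditional probability at least $e^{-\chi_i}$, where
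\[
\chi_i=\Big(a+\log\frac1p\Big)\one_{\{I_i\text{ good}\}}+a\xi_i\one_{\{I_i\text{ bad}\}}+a\int_{I_i}y(\wZ(s))\,ds.
\]
By \eqref{eq:y}, \eqref{eq:bad} and $q\le2\nu_j$, we have $\EE\chi_0\le K\nu_j$.

\medskip
{\it Step 4: many blocks.} Start from $Y(0)=j$. The stationary environment is mixing by Assumption \ref{as:env}, so the ergodic theorem applies to the blocks. For large $k$, with probability at least $1/2$, we have $\sum_{i<k}\chi_i\le2K\nu_jk$ and the number of good blocks among the first $k$ lies in $[\nu_jk/4,\,4\nu_jk]$.

Fix such a path and put $t_k=bL\nu_jk/8$. By Step 3 and \eqref{eq:L}, the event $\bigcap_{i<k}F_i$ has conditional probability at least $e^{-t_k/j}$. On this event each good block adds at least $b(L-1)$ to the clock $T$, so $T(kL)\ge t_k$. Moreover, $\Gamma$ can be visited only in good blocks and only while $\wZ\notin B$. So $X$ spends at most $4\nu_jk/\beta_0\le t_k/j$ time units in $\Gamma$ before time $t_k$.

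Since $\inf r_j>0$, the initial law just used is at most a constant multiple of $\pi$. Hence for each $j$ there are $c>0$ and times $t_k\to\infty$ with
\begin{equation}\label{eq:trap}
\PP_\pi\Big(\int_0^{t_k}\one_\Gamma(X(t))\,dt\le t_k/j\Big)\ge c\,e^{-t_k/j}.
\end{equation}

{\it Step 5: conclusion.} We use the following case of \cite[Theorem 2 and the discussion preceding it]{DG}. Let a chain on a countably generated space have stationary law $\pi$, and suppose that $\|P^n(x,\cdot)-\pi\|_{\TV}\le V(x)e^{-cn}$ with $V$ finite. Then there is $M$ such that for all $0\le f\le1$, $n\ge1$ and $u>0$,
\[
\PP_\pi\Big(\Big|\sum_{i<n}f(X(i))-n\pi(f)\Big|>u\Big)\le2e^{-u^2/(Mn)}.
\]
Suppose that (iii) holds for our rates. Every set of full $\pi$-measure contains a full set that is absorbing for $P^1$, and the cited result applies there. So for some $\varkappa>0$,
\[
\PP_\pi\Big(\sum_{i<n}\one_\Gamma(X(v+i))\le n\pi(\Gamma)/2\Big)\le2e^{-\varkappa n},\qquad v\in[0,1).
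\]
If $\int_0^n\one_\Gamma(X(t))\,dt\le n\pi(\Gamma)/4$, then this event occurs for at least half of all $v\in[0,1)$. By Fubini's theorem,
\[
\PP_\pi\Big(\int_0^n\one_\Gamma(X(t))\,dt\le n\pi(\Gamma)/4\Big)\le4e^{-\varkappa n}.
\]
With $n=\lfloor t_k\rfloor$, this contradicts \eqref{eq:trap} once $1/j<\min(\varkappa,\pi(\Gamma)/4)$.
\end{proof}

\subsection{Examples}

\begin{example}
Take an M/M/$\infty$ queue with constant arrival rate $\lambda$. Let the service rate be an RBM with negative drift, or a reflected Ornstein--Uhlenbeck process, on $[\mu_0,\infty)$ with $\mu_0>0$ \cite[Examples 3.2 and 3.5]{PSS}. These environments are not uniformly ergodic. They have a gap, because exponential and truncated Gaussian laws satisfy a Poincar\'e inequality. The rates are dominated by the queue with service rate $\mu_0$. By Theorem \ref{thm:main}, $X$ converges exponentially from every state. The same holds for the M/M/$K$ queue with $\mu_0>\lambda/K$ \cite[Example 3.8(b)]{PSS}.
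\end{example}

\begin{example}\label{ex:nogap}
The following environment is in the spirit of \cite{Bradley,Hagg}. Its states are $o$ and the pairs $(k,i)$ with $1\le i\le k$. It jumps from $o$ to $(k,k)$ with rate $2^{-k}$, and from $(k,i)$ to $(k,i-1)$ with rate $1$, where $(k,0)=o$. The Lyapunov function $(3/2)^i$ shows that it is exponentially ergodic. The measure $\nu$ is constant on each branch. So the indicator $g$ of the $k$th branch satisfies $\Var_\nu(Q^sg)/\Var_\nu g\to1$ as $k\to\infty$, for every $s$. There is no gap, and (iii) fails for every choice of $(\beta_n)$ and $\rho$.
\end{example}

\section{Subexponential Convergence to Stationarity}\label{sec:sub}

We now turn to the question raised in \cite[Remark 5.2]{PSS}. We first give conditions under which $X$ is no slower than its components, and then a model in which it is much slower.

\subsection{The slower of the two rates}

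\begin{theorem}\label{thm:sub}
Let Assumptions \ref{as:env} and \ref{as:rates} hold, and let $\psi$ be a rate function. Suppose that the environment has a spectral gap, or is reversible and has rate $\psi$. Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] the bounds \eqref{eq:bdd} hold and $\Phi(t)\le C\psi(ct)$;
\item[(b)] the rates are dominated by a birth-death process $\ov N$ that has rate $\psi$.
\end{itemize}
Then $X$ has rate $\psi$. For every $x$ covered by Lemma \ref{lem:start}, $d(t,x)\le C(x)\psi(ct)$.
\end{theorem}

\begin{proof}
We may replace $\psi$ by $\psi(c\,\cdot)$ with small $c$, finitely many times.

Suppose that the environment is reversible, with averaged distance at most $C\psi(t)$. Let $0\le g\le1$ and $h=g-\nu(g)$. Then $\langle h,Q^th\rangle_\nu\le C\psi(t)$. For $y\ge0$ and $0<\theta\le1$,
\[
1\le\frac2\theta\,(1-e^{-2y})+e^{\theta t}e^{-ty}.
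\]
Integrating against the spectral measure of $-\cA$ associated with $h$ gives \eqref{eq:W} for $Q^1$. Under a gap, \eqref{eq:W} was noted above. So case (a) follows from Proposition \ref{prop:transfer}.

In case (b), $\ov N$ is reversible, so the same argument gives \eqref{eq:W} for its time-one kernel. Lemma \ref{lem:abstract} with $S=\{0\}$ yields $\PP_{\ov\pi}(\ov\tau_0>t)\le C\psi(ct)$. By Remark \ref{rem:scen} and \eqref{eq:dom}, we are in case (a). The last assertion follows from Lemma \ref{lem:start}.
\end{proof}

\begin{remark}
No better rate holds in general. If the rates do not depend on $z$ and $\beta_n=r_n$, then $N$ and $Z$ are independent Markov processes, and $X$ is no faster than either. For a nonreversible environment without a gap, \eqref{eq:W} is still sufficient by Proposition \ref{prop:transfer}, while having rate $\psi$ is not, by Example \ref{ex:nogap}. We do not claim that \eqref{eq:W} is necessary for subexponential $\psi$.

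The Lyapunov function $V$ of \cite[Assumption 5.1]{PSS} gives $\Phi(t)\le C\,\ov\pi(V)/t$. When $\ov\pi(V)<\infty$, which the proof there also uses, case (a) gives the rate $1/t$ of \cite[Theorem 5.1]{PSS}. \hfill$\Box$
\end{remark}

\subsection{An infinite-server queue with a Brownian arrival rate}
Following \cite[Example 3.1]{PSS}, let $\wZ$ be an RBM on $[0,\infty)$ with drift $-\alpha<0$ and variance $\sigma^2$. Let $\lambda_n(z)=z$ and $\mu_n(z)=n\mu$. The RBM spends no time at $0$, so we may make $\lambda_n(0)$ positive without changing the process. Here $R(z)=e^{z/\mu}$, and $\Xi<\infty$ exactly when
\[
\gamma:=\frac{2\alpha\mu}{\sigma^2}-1>0.
\]
The environment has a gap, and every frozen queue has the same gap $\mu$. However, \eqref{eq:bdd} fails.

\begin{theorem}\label{thm:rbm}
Let $\gamma>0$. Suppose that either $\sum_n\beta_n<\infty$, in which case put $b=0$, or $\beta_n\equiv1$, in which case put $b=1$. For every starting state $x$ there are $c,C>0$ such that for all large $t$,
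\[
c\,(t\log^bt)^{-\gamma}\le\|P^t(x,\cdot)-\pi\|_{\TV}\le C\,(t\log^bt)^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Passing to $(N(t/\mu),Z(t/\mu)/\mu)$, we may assume that $\mu=1$; this leaves $\gamma$ and $(\beta_n)$ unchanged. With $a=2\alpha/\sigma^2=\gamma+1$,
\[
\nu(dz)=ae^{-az}dz,\qquad r_n(z)=\frac{z^n}{n!},\qquad\nu(c_{n-1})=na^{-n},\qquad\pi(Z\ge\ell)=e^{-\gamma\ell}.
\]
So Assumption \ref{as:rates} holds, and Lemma \ref{lem:start}(a) applies to every $x$.

\medskip
{\it Step 1: the energy.} Set
\[
\cH(f)=\cV(f)+\frac{\sigma^2}2\sum_n\beta_n\int(f_n')^2d\nu,
\]
with value $\infty$ unless every $f_n$ has a locally absolutely continuous version on $(0,\infty)$. A time change with a positive density changes the reference measure of a Dirichlet form but not its energy \cite[Theorem 6.2.1]{FOT}. So the motion at level $n$ has energy $\frac{\sigma^2}2\beta_n\int(f_n')^2d\nu$ on $L^2(r_n\nu)$. Insert this into the identity \eqref{eq:identity} of Appendix A, on the time interval $[0,1]$. Each term of $\cH$ is lower semicontinuous on $L^2(\pi)$, so Fatou's lemma allows the limits taken there. For bounded $f$ we obtain
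\begin{equation}\label{eq:H}
\int_0^1\cH(P^vf)\,dv\le\frac\Xi2\big(\|f\|_\pi^2-\|P^1f\|_\pi^2\big).
\end{equation}

{\it Step 2: a weighted inequality.} Let $0\le f\le1$ with $\cH(f)<\infty$. Put $\ov f=R^{-1}\sum_nr_nf_n$, $k=\nu(f_0)$ and $h=\ov f-k$. We claim that
\begin{equation}\label{eq:weight}
\int(1+z)^bh^2\,d\nu\le C\,\cH(f).
\end{equation}
A Poisson variable $J$ with mean $z$ satisfies $\Var u(J)\le z\,\EE[u(J+1)-u(J)]^2$. Since $r_n(z)\ge1$ for $n\le z$, this gives
\begin{equation}\label{eq:poisson}
\sum_n\int_n^\infty(f_n-\ov f)^2d\nu\le\sum_n\int r_n(f_n-\ov f)^2d\nu\le\cV(f).
\end{equation}
The exponential law satisfies $\Var_\nu u\le4a^{-2}\int(u')^2d\nu$. Apply this to $f_0$ and use the term $n=0$ of \eqref{eq:poisson}. We get $\nu(h^2)\le C\cH(f)$, which is the claim for $b=0$.

Now let $\beta_n\equiv1$. The mean of $u$ is controlled by its variance and by $\int_0^1u^2d\nu$. So the same Poincar\'e inequality, translated to $[n,\infty)$, gives
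\[
\int_n^\infty u^2d\nu\le C\int_n^\infty(u')^2d\nu+C\int_n^{n+1}u^2d\nu,
\]
with $C$ independent of $n$. Take $u=f_n-k$, sum over $n$ and use \eqref{eq:poisson} twice:
\[
\sum_n\int_n^\infty h^2d\nu\le C\cH(f)+C\sum_n\int_n^{n+1}(f_n-k)^2d\nu\le C\cH(f)+C\nu(h^2)\le C\cH(f).
\]
The left side equals $\int(1+\lfloor z\rfloor)h^2d\nu$. This proves \eqref{eq:weight}.

\medskip
{\it Step 3: the upper bound.} By \eqref{eq:poisson}, $\Xi\Var_\pi f\le\cV(f)+\int e^zh^2d\nu$. The function $e^z(1+z)^{-b}$ increases from $1$ to $\infty$. Given $\theta\in(0,1]$, let $\ell$ be the point where it equals $1/\theta$. Split the integral at $\ell$, and use \eqref{eq:weight} and $|h|\le1$:
\[
\Var_\pi f\le C\theta^{-1}\cH(f)+e^{-\gamma\ell}.
\]
Let $\psi(t)=[(1+t)(1+\log(1+t))^b]^{-\gamma}$. This is a rate function with $\Lambda'(t)\le2\gamma/(1+t)$. Since $\ell\ge\log(1/\theta)$, for every $t\ge0$ we have
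\[
e^{-\gamma\ell}\le\psi(\theta^{-1}-1)\le(1+\theta t)^{2\gamma}\psi(t)\le Ce^{\theta t}\psi(t).
\]
Apply these bounds to $P^vf$ and use \eqref{eq:H}, as in Step 2 of Proposition \ref{prop:transfer}. We obtain \eqref{eq:W} for $P^1$.

The transition density at time $\beta_0$ of the RBM killed at $2$ is bounded below on $[0,1]^2$. Along the surviving paths, $Y$ stays at $0$ with probability at least $e^{-2}$. So $P^1$ satisfies a minorization on $\{0\}\times[0,1]$. Lemmas \ref{lem:abstract} and \ref{lem:start} give the upper bound.

\medskip
{\it Step 4: the lower bound.} As in \cite{Hairer}, we compare a moment bound at time $t$ with the tail of $\pi$. Let $x=(n,z)$ and $t,\ell\ge1$. Let $\tau$ be the first time at which $N$ reaches $L=n+\lceil2a\ell/\log a\rceil$. Recall that $A(t)=\int_0^t\beta_{N(v)}/r_{N(v)}(Z(v))\,dv$. The occupation bound in Lemma \ref{lem:start}(a) gives
\[
\PP_x(\tau\le t)\le Ct\,\nu(c_{L-1})\le Cte^{-a\ell},\qquad
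\EE_xA(t\wedge\tau)\le Ct\sum_{i<L}\beta_i\le Ct\ell^b.
\]
The function $F(y)=e^{ay}-ay$ is increasing on $[0,\infty)$. It satisfies $F(y)\ge e^{ay}/2$, $F'(0)=0$ and $\frac{\sigma^2}2F''-\alpha F'=a\alpha$. Hence $F(\wZ(s))-a\alpha s$ is a local martingale. Stopping it at $A(t\wedge\tau)$ and using Fatou's lemma, we get $\EE_xF(Z(t\wedge\tau))\le Ct\ell^b$. By Markov's inequality there is $C_1=C_1(x)$ such that
\[
\PP_x(Z(t)\ge\ell)\le C_1t\ell^be^{-a\ell}=C_1t\ell^be^{-\ell}\,\pi(Z\ge\ell).
\]
Choose $\ell=\log(4C_1t\log^bt)$. For large $t$ we have $1\le\ell\le2\log t$, so $C_1t\ell^be^{-\ell}\le1/2$. Then $d(t,x)\ge\frac12e^{-\gamma\ell}$, which is the lower bound.
\end{proof}

\section{Appendix}

\subsection{Appendix A: Proofs of Lemmas \ref{lem:energy} and \ref{lem:start}}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
{\it Step 1.} Let $P_\circ^t$ be the semigroup of the process with all births and deaths switched off and the speeds $\beta_n/r_n$ retained. Under Assumption \ref{as:env}, the ergodic theorem for $\wZ$ holds from every starting point. So at level $n$ the clock $T$ tends to infinity, and the time average of a bounded function $g$ tends to $\nu(r_ng)/\nu(r_n)$. Taking expectations and comparing $g$ with $P_\circ^tg$ shows that $r_n\nu$ is invariant.

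Thus $P_\circ^t$ is a contraction semigroup on $L^2(\pi)$. It is strongly continuous because paths are right-continuous. Its generator $\mathcal L_\circ$ is a direct sum of dissipative operators, one for each level. The one at level $0$ is $\beta_0\cA$.

\medskip
{\it Step 2.} For $k\ge1$, allow jumps between $(n,z)$ and $(n+1,z)$ only when $\lambda_n(z)\vee\mu_{n+1}(z)\le k$, keeping the speeds unchanged. Denote the resulting objects by $X^{(k)}$, $P_k^t$, $\mathcal M^{(k)}$, $c_n^{(k)}$ and $\cV^{(k)}$. The kernel $I+\mathcal M^{(k)}/(2k)$ is Markov and $\pi$-reversible. The process $X^{(k)}$ is obtained from that of Step 1 by applying this kernel at the times of a Poisson process of rate $2k$. So $P_k^t$ preserves $\pi$, and its generator is $\mathcal L_\circ+\mathcal M^{(k)}$ on the domain of $\mathcal L_\circ$.

Start $X$ and $X^{(k)}$ from $\pi$, and couple them until $X$ first makes a forbidden jump. By Assumption \ref{as:rates}, the probability that this happens before time $t$ tends to $0$ as $k\to\infty$. Hence $P_k^tf\to P^tf$ in $L^2(\pi)$ for bounded $f$, and $\pi$ is stationary for $X$. The same probability is always at most $2t\,\Xi^{-1}\sum_n\nu(c_n-c_n^{(k)})$. This shows that $\sum_n\nu(c_n)<\infty$ rules out explosion from $\pi$.

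\medskip
{\it Step 3.} Let $f$ be in the domain of $\mathcal L_\circ$. Put $f^t=P_k^tf$ and $\Delta=\|f\|_\pi^2-\|f^{t_1}\|_\pi^2$. Differentiating $\|f^t\|_\pi^2$ gives
\begin{equation}\label{eq:identity}
\Xi\Delta=2\int_0^{t_1}\Big[\cV^{(k)}(f^t)-\Xi\langle f^t,\mathcal L_\circ f^t\rangle_\pi\Big]dt.
\end{equation}
Let $u_t=f^t(0,\cdot)$ and $\cE(g)=-\langle g,\cA g\rangle_\nu$. Dropping the levels $n\ge1$ from the last term,
\begin{equation}\label{eq:level0}
2\int_0^{t_1}\Big[\cV^{(k)}(f^t)+\beta_0\cE(u_t)\Big]dt\le\Xi\Delta.
\end{equation}
At level $0$ the backward equation reads $\partial_tu_t=\beta_0\cA u_t+F_t$, where $F_t=c_0^{(k)}(f_1^t-f_0^t)$. With $\ov\lambda=\sup\lambda_0$, we have $\|F_t\|_\nu^2\le\ov\lambda\,\cV^{(k)}(f^t)$.

Fix $t\le1$, let $h=s_1/\beta_0$, and put $w_v=u_{t+v}-Q^{\beta_0v}u_t$ for $0\le v\le h$. Then $w_0=0$ and $\partial_vw_v=\beta_0\cA w_v+F_{t+v}$, so $\|w_v\|_\nu\le\int_0^v\|F_{t+s}\|_\nu\,ds$. Differentiating $\|w_v\|_\nu^2$ and using \eqref{eq:level0},
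\[
2\beta_0\int_0^h\cE(w_v)\,dv\le2\int_0^h\|w_v\|_\nu\|F_{t+v}\|_\nu\,dv
\le\Big(\int_0^h\|F_{t+v}\|_\nu\,dv\Big)^2\le\frac{h\ov\lambda}2\,\Xi\Delta.
\]
Since $\cE$ is a nonnegative quadratic form, $\cE(u-w)\le2\cE(u)+2\cE(w)$. Therefore
\[
D(u_t)=2\beta_0\int_0^h\cE(Q^{\beta_0v}u_t)\,dv
=2\beta_0\int_0^h\cE(u_{t+v}-w_v)\,dv\le(2+h\ov\lambda)\,\Xi\Delta.
\]

{\it Step 4.} Together with \eqref{eq:level0}, this proves the lemma for $P_k^t$ and $\cV^{(k)}$, with a constant independent of $k$. Both sides are continuous on $L^2(\pi)$, so the bound extends to all bounded $f$. Replace $\cV^{(k)}$ by the smaller form $\cV^{(l)}$ with $l\le k$. Let $k\to\infty$ using Step 2, and then let $l\to\infty$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Let $\sigma$ be a stopping time, let $t_2<\infty$, and put $\omega=\PP_\pi(\sigma\le t_2,\,X(\sigma)\in\cdot)$. By the strong Markov property and stationarity,
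\begin{equation}\label{eq:occ}
\int_0^1\omega P^v\,dv\le(t_2+1)\pi.
\end{equation}
Also, for every stopping time $\sigma\le t_0\le t$ we have $d(t,x)\le\EE_x\,d(t-t_0,X(\sigma))$. So it is enough to find a bounded stopping time $\sigma$ with
\begin{equation}\label{eq:goal}
\int_0^1\PP_x(X(\sigma+v)\in\cdot)\,dv\le C\pi.
\end{equation}

In case (a), $r_n\nu$ is equivalent to $\nu$. Given the environment path, $Y$ has a positive probability of not jumping in any bounded interval. So the stationary process hits $x$ with positive probability. Then \eqref{eq:occ} holds with $\omega$ a positive multiple of $\delta_x$, which gives \eqref{eq:goal} with $\sigma=0$. The bound on $[0,t]$ follows by stationarity.

In case (b), let $m_U=\int_U\nu(dy)Q^{s_2}(y,\cdot)$. Apply \eqref{eq:occ} to the time $T(s_2)$, keeping only the paths that start in $\{k\}\times U$ and on which $Y$ does not jump before $s_2$. On these paths $T(s_2)$ is bounded, and the conditional probability of no jump is bounded below. Hence for each $k$,
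\begin{equation}\label{eq:mU}
\int_0^1(\delta_k\otimes m_U)P^v\,dv\le C_k\pi.
\end{equation}
Now start from $x$. Let $L=n+p+1$, and let $\zeta$ be the minimum of $1$ and the time at which $Y$ hits $L$. Hitting $L$ takes at least $p+1$ upward jumps, whose rates are bounded. So given the environment path, the hitting time has density at most $Cs^p$. Use \eqref{eq:smooth} on $\{\zeta<1\}$ and on $\{\zeta=1\}$. It follows that the law of $(Y(\zeta),\wZ(\zeta))$ is at most $C\sum_{k\le L}\delta_k\otimes m_U$. The time $\sigma=T(\zeta)$ is bounded, and \eqref{eq:mU} gives \eqref{eq:goal}.
\end{proof}

\subsection{Appendix B: Proof of Lemma \ref{lem:abstract}}
The argument combines the method of \cite{RW,ALPW} with splitting \cite{Nummelin}. A comparison with the adjoint like Step 2 appears in \cite{GRW}. Norms, variances and adjoints refer to $\varpi$.

\begin{proof}
{\it Step 1.} Suppose that $K\ge1$ and that a sequence $v_k\in[0,1]$ satisfies
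\[
v_k\le K\big[\theta^{-1}(v_k-v_{k+1})+e^{\theta t}\psi(t)\big],\qquad 0<\theta\le1,\quad t\ge0.
\]
Let $a=\min(1/2,1/\Lambda'(0))$ and $c=a\kappa/(2K)$. We show by induction that $v_k\le2K\psi(ck)$. This is clear for $k=0$. Put $s=ck$, $t=2s$ and $\theta=a\Lambda'(2s)\le1$. By concavity, $\theta t\le\Lambda(2s)-\Lambda(s)$, so $e^{\theta t}\psi(t)\le\psi(s)$. Hence
\[
v_{k+1}\le\Big(1-\frac\theta K\Big)v_k+\theta\psi(s)\le2K\psi(s)\Big(1-\frac\theta{2K}\Big)
\le2K\psi(s)e^{-c\Lambda'(s)}\le2K\psi(s+c).
\]

{\it Step 2.} The operator $J=\Pi\Pi^*$ satisfies $J-J^2\le I-J$. That is,
\[
\|\Pi^*f\|^2-\|\Pi\Pi^*f\|^2\le\|f\|^2-\|\Pi^*f\|^2=\Var f-\Var\Pi^*f.
\]
Applying \eqref{eq:W} to $\Pi^*f$ shows that $\Pi^*$ also satisfies \eqref{eq:W}, with constant $K+1$. By Step 1, $\Var\Pi^kf$ and $\Var\Pi^{*k}f$ are at most $C\psi(ck)$ for all $0\le f\le1$.

Stationarity gives $\varpi\ge\epsilon\varpi(S)m$, so $\varphi=dm/d\varpi$ is bounded. Since
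\[
m\Pi^{2k}f-\varpi(f)=\big\langle\Pi^{*k}\varphi-1,\ \Pi^kf-\varpi(f)\big\rangle,
\]
Cauchy--Schwarz gives $\|m\Pi^{2k}-\varpi\|_{\TV}\le C\psi(ck)$.

\medskip
{\it Step 3.} Let $\widetilde\Pi f=\Pi f-\epsilon\one_S\langle\varphi,f\rangle$, a sub-Markov kernel. For $0\le f\le1$, the function $\Pi f$ is the sum of the nonnegative functions $\widetilde\Pi f$ and $\epsilon\one_S\langle\varphi,f\rangle$. Therefore
\[
\|f\|^2-\|\widetilde\Pi f\|^2\ge\|f\|^2-\|\Pi f\|^2+\epsilon^2\varpi(S)\langle\varphi,f\rangle^2.
\]
Also $\varpi(\varphi)\varpi(f)\le\langle\varphi,f\rangle+\|\varphi\|\sqrt{\Var f}$, so $\|f\|^2\le C(\Var f+\langle\varphi,f\rangle^2)$. With \eqref{eq:W}, this gives
\[
\|f\|^2\le C\Big[\theta^{-1}\big(\|f\|^2-\|\widetilde\Pi f\|^2\big)+e^{\theta t}\psi(t)\Big].
\]
The same argument applies to $\widetilde\Pi^*$, with the roles of $\varphi$ and $\one_S$ exchanged. Apply Step 1 to $\|\widetilde\Pi^k1\|^2$ and $\|\widetilde\Pi^{*k}1\|^2$. We get
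\[
\varpi(\widetilde\Pi^{2k}1)=\langle\widetilde\Pi^{*k}1,\widetilde\Pi^k1\rangle\le C\psi(ck).
\]

{\it Step 4.} Decomposing at the first regeneration,
\[
\Pi^{2k}(x,\cdot)=\widetilde\Pi^k\Pi^k(x,\cdot)+\sum_{i<k}\epsilon\,\widetilde\Pi^i\one_S(x)\;m\Pi^{2k-1-i}.
\]
The weights in the sum add up to $1-\widetilde\Pi^k1(x)$. Hence
\[
\|\Pi^{2k}(x,\cdot)-\varpi\|_{\TV}\le\widetilde\Pi^k1(x)+\|m\Pi^k-\varpi\|_{\TV}.
\]
Also $\PP_x(X_i\notin S\text{ for }0\le i<k)\le\widetilde\Pi^k1(x)$. Integrate over $x$ and use Steps 2 and 3. All these quantities are nonincreasing in $k$, so the lemma follows after adjusting $C$ and $c$.
\end{proof}

\end{document}
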